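# Local Graph Partitioning using PageRank Vectors with Precomputed Edge Lengths

Claude

*Autonomous unpublished manuscript*

## Abstract

Andersen, Chung and Lang showed that a PageRank vector started inside a set with conductance $\Phi$ and volume $k$ usually reveals a set with conductance $O(\sqrt{\Phi\log k})$. We remove the square root from $\Phi$ by reweighting the graph once, in advance. Given a graph with $m$ edges and a parameter $\alpha$, a randomized preprocessing step assigns a length to every edge in expected time $\tilde O(m/\alpha)$. With high probability, these lengths serve all target sets at once. For every set $C$ with conductance at most $\alpha/120$ and volume at most $k\le m/16$, and for starting vertices making up half the volume of $C$, a deterministic local query finds a set with conductance $O(\alpha\log k)$ and volume at most $16k$, in time $O(k/\alpha^2)$. When $\alpha$ is proportional to $\Phi$, the conductance is $O(\Phi\log k)$. Allowing volume $O(k^{1+\gamma})$, for a fixed $\gamma>0$, improves this to $O(\Phi\sqrt{\log k})$. Nothing is assumed about the interior of $C$. The queries are local, but the preprocessing reads the whole graph.

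## 1 Introduction

A sparse cut around a given vertex can often be found by looking at a tiny part of the graph. Spielman and Teng [19] gave the first local partitioning algorithm of this kind. Andersen, Chung and Lang [2] simplified and improved it using PageRank. They proved that if $C$ has conductance $\Phi$ and volume $k$, then from half of the starting vertices in $C$, a sweep over an approximate PageRank vector finds a set with conductance $O(\sqrt{\Phi\log k})$.

Later work improved the running time and the logarithm. Cui, Wei and Yang [9] and Wei and Yang [22] reduced the dependence of the time on $\Phi$. Li, Xu, Yang and Zhou [16] reached time $k^{1+o(1)}$, in a model with idealized linear solves. Andersen, Oveis Gharan, Peres and Trevisan [3], and independently Kwok and Lau [14], obtained conductance $O(\sqrt{\Phi/\gamma})$ with volume $O(k^{1+\gamma})$. All of these bounds contain $\sqrt\Phi$. The methods of [10, 17, 21, 23] do better when the target is well connected inside or when the input already overlaps it substantially.

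In this paper we consider a graph that will be queried many times, and we allow one number to be stored on each edge beforehand. This is enough to remove the square root for every target set. To see why it might help, picture a long chain of dense blocks, each with a few edges leading into a huge expander. A random walk moves slowly along the chain and leaks away before it has seen much of it. The walk should treat the edges of the chain as short and the leaking edges as long. We find such lengths without knowing the target, by repeatedly moving the length of each edge toward the distance between the PageRank vectors of its endpoints. The analysis rests on three facts.

- When the length of an edge is at least this distance, little probability crosses it. Hence PageRank still stays inside every set of conductance much smaller than $\alpha$, although the walk now runs up to $1/\alpha$ times faster.
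- A set of volume $k$ can hold only $\log k$ units of entropy. This forces the edges of every set with conductance at most $\alpha$ to have average length $O(\alpha\log k)$, however large the graph is.
- The conductance of the cut we find is roughly the geometric mean of $\alpha\log k$ and the average edge length. Unit lengths give $\sqrt{\alpha\log k}$, and our lengths give $\alpha\log k$.

Together these give our main result, Theorem 5. After preprocessing with $\alpha=120\Phi$, a query from a good starting vertex finds a set with conductance $O(\Phi\log k)$ and volume $O(k)$ in time $O(k/\Phi^2)$. This conductance is the square of the bound in [2]. Theorem 6 gives conductance $O(\Phi\sqrt{\log k})$ with volume $O(k^{1+\gamma})$ for fixed $\gamma$. Theorem 7 gives conductance $O(\Phi\log^2k)$ in time proportional to the volume of the output, up to factors polynomial in $\log k$ and $1/\Phi$.

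These results are weaker than [2] in one respect. We do not know how to compute the lengths in time nearly linear in $k$, so we claim no improvement for a single query on a graph that has not been preprocessed. When partitioning is run from starting vertices all over the graph, the preprocessing affects the total time by at most logarithmic factors. This yields an $O(\log k)$ bicriteria approximation for small-set expansion in total time $\tilde O(m/\Phi^2)$ (Corollary 1).

Several of our ideas have earlier sources. Harel and Koren [12] proposed reweighting edges by the similarity of random walks, as a clustering heuristic. Our update is a multiplicative weights scheme for electrical flows in the manner of Christiano et al. [8]. The closest work in technique is that of Goranci et al. [11], who combine such a scheme with $\ell_1$ sketches to build oblivious routings. Bounding the distance between walks from adjacent vertices by entropy is also a known method [7]. The point here is a version of that bound which holds inside every set separately, with a logarithm of that set's volume.

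## 2 Preliminaries

Let $G=(V,E)$ be an undirected, unweighted graph with $m$ edges and no isolated vertices. The degree of $x$ is $d(x)$, and $D$ is the diagonal matrix of degrees. The indicator functions of a vertex $v$ and a set $C$ are $\chi_v$ and $1_C$. For functions on $V$ we write
$$\langle f,g\rangle=\sum_x d(x)f(x)g(x),\qquad \|f\|^2=\langle f,f\rangle .$$
Arithmetic operations and adjacency list accesses have unit cost. The notation $\tilde O$ hides powers of $\log(m/\alpha)$.

### 2.1 PageRank vectors with edge lengths

Fix $\alpha\in(0,1]$ throughout. *Edge lengths* are numbers $r_e\in[\alpha,6]$. They define a Laplacian and an energy,
$$(Lf)(x)=\sum_{y\sim x}\frac{f(x)-f(y)}{r_{xy}},\qquad \mathcal E(f,g)=\sum_{\{x,y\}\in E}\frac{(f(x)-f(y))(g(x)-g(y))}{r_{xy}},$$
and we put $\mathcal E(f)=\mathcal E(f,f)$. Let $r(S)$ be the total length of the edges with at least one endpoint in $S$, and let $R(x)=r(\{x\})$. Note that $\sum_{x\in S}R(x)\le2r(S)$.

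For a *rate* $\lambda\in(0,1]$, the PageRank vector with starting vector $s$ is $\mathrm{pr}_\lambda(s)=Df$, where the *density* $f$ solves $(\lambda D+L)f=\lambda s$. Equivalently,
$$\lambda\langle f,g\rangle+\mathcal E(f,g)=\lambda\sum_x s(x)g(x)\quad\text{for every }g. \tag{1}$$
We also use the operator $P_\lambda=\lambda(\lambda D+L)^{-1}D$. We write $p_v=\mathrm{pr}_\alpha(\chi_v)$, and $f_v$ for its density. The following standard facts are proved in the Appendix.

**Proposition 1.** *Let $W$ be the lazy walk that moves from $x$ to a neighbor $y$ with probability $\alpha/(2d(x)r_{xy})$, and let $\beta=\lambda\alpha/(2+\lambda\alpha)$. Then, as row vectors, $\mathrm{pr}_\lambda(s)=\beta\sum_{t\ge0}(1-\beta)^tsW^t$.*

So $\mathrm{pr}_\lambda$ is ordinary PageRank for the walk $W$, with teleport probability $\beta$.

**Proposition 2.**

1. *For a diagonal matrix $Z\ge0$, the entries of $(\lambda D+L+Z)^{-1}$ are nonnegative and at most those of $(\lambda D+L)^{-1}$.*
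2. *Each $\mathrm{pr}_\lambda(\chi_v)$ is a probability distribution, and $\mathrm{pr}_\lambda(d)=d$.*
3. *We have $f_v(x)=f_x(v)$ and $(P_\alpha g)(x)=\sum_vp_x(v)g(v)$. In particular $\sum_vd(v)f_v(x)=1$.*
4. *For $\delta\in(0,1)$, we have $P_{\delta\alpha}=\delta\sum_{j\ge1}(1-\delta)^{j-1}P_\alpha^j$.*

### 2.2 Conductance and sweeps

Cuts are always measured in the original unweighted graph. The volume of $S$ is $\mathrm{vol}(S)=\sum_{x\in S}d(x)$. We write $E(S)$ for the edges inside $S$, $\partial S$ for the edges leaving it, and
$$\Phi(S)=|\partial S|/\mathrm{vol}(S).$$
This is the conductance of [2] whenever $\mathrm{vol}(S)\le m$. Our theorems bound the volume of their output, and are of interest when that bound is at most $m$.

The *sweep sets* of a function $g\ge0$ are the nonempty sets $\{g>t\}$ with $t\ge0$. Let $\mathrm{TV}(g)=\sum_{\{x,y\}\in E}|g(x)-g(y)|$. For $u\ge0$,
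$$\mathrm{TV}(u^2)=\int_0^\infty|\partial\{u^2>t\}|\,dt,\qquad \|u\|^2=\int_0^\infty\mathrm{vol}\{u^2>t\}\,dt. \tag{2}$$
Hence, if $u\ne0$, some sweep set of $u$ has conductance at most $\mathrm{TV}(u^2)/\|u\|^2$.

Finally, for $a,b>0$ the Cauchy–Schwarz inequality gives
$$(a-b)\ln(a/b)\ \ge\ 4(\sqrt a-\sqrt b)^2\ \ge\ \frac{2(a-b)^2}{a+b}. \tag{3}$$

## 3 Computing approximate PageRank vectors

The push algorithm of [2] applies to the walk $W$. We include the short argument for completeness.

**Definition 1.** *An $\epsilon$-approximate PageRank vector for $\mathrm{pr}_\lambda(\chi_v)$ is a nonnegative vector $\mathrm{pr}_\lambda(\chi_v-q)$ with $0\le q\le\epsilon d$.*

By Proposition 2, $0\le\mathrm{pr}_\lambda(q)\le\epsilon d$. So the approximate density $\tilde f$ and the exact density $f$ satisfy
$$f-\epsilon\le\tilde f\le f\le 1. \tag{4}$$

**Theorem 1.** *For $\epsilon\in(0,1]$, an $\epsilon$-approximate PageRank vector for $\mathrm{pr}_\lambda(\chi_v)$ can be computed in time $O(1/(\epsilon\lambda\alpha))$.*

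*Proof.* Start with $p=0$ and $q=\chi_v$, and keep a queue of the vertices $x$ with $q(x)\ge\epsilon d(x)$. To push such a vertex, add $\beta q(x)$ to $p(x)$, and replace the term $q(x)\chi_x$ of $q$ by $(1-\beta)q(x)\chi_xW$. Proposition 1 gives $\mathrm{pr}_\lambda(\chi_x)=\beta\chi_x+(1-\beta)\mathrm{pr}_\lambda(\chi_xW)$, so the identity $p=\mathrm{pr}_\lambda(\chi_v-q)$ is preserved. Both vectors remain nonnegative.

A push takes time $O(d(x))$ and lowers the sum of $q$ by at least $\beta\epsilon d(x)$. The queue therefore empties in time $O(1/(\beta\epsilon))$, and $\beta\ge\lambda\alpha/3$. □

## 4 Computing the edge lengths

We need lengths that are long enough to keep PageRank inside sets of small conductance, and short on average inside those same sets.

**Definition 2.** *Edge lengths are* calibrated *if every nonempty set $C$ has the following two properties, where $k=\mathrm{vol}(C)$.*

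- **retention:** *Some $g:V\to[0,1]$ satisfies $\mathcal E(g)+\alpha\|g-1_C\|^2\le5|\partial C|$.*
- **shortness:** *$r(C)\le50\ln(4k)\,(\alpha k+|\partial C|)$.*

Unit lengths satisfy retention, and lengths all equal to $\alpha$ satisfy shortness. The next theorem obtains both.

**Theorem 2.** *For every graph and every $\alpha\in(0,1]$, the algorithm* `Calibrate` *runs in expected time $\tilde O(m/\alpha)$, and returns calibrated lengths with probability at least $1-1/m$.*

Given any edge lengths, define for each edge $e=\{x,y\}$
$$H_e=\sum_v|p_x(v)-p_y(v)|=\sum_vd(v)\,|f_v(x)-f_v(y)|\ \le\ 2 .$$
The ratio $H_e/r_e$ is the total flow across $e$ from all starting vertices, weighted by degree. Put
$$B(C)=\sum_{e\in\partial C}H_e/r_e .$$
The proof of Theorem 2 uses three lemmas, each valid for arbitrary edge lengths. The first says that $B(C)$ bounds the probability lost from $C$.

**Lemma 1.** *The function $h=P_\alpha1_C$ takes values in $[0,1]$ and minimizes $\mathcal E(g)+\alpha\|g-1_C\|^2$ over all $g$. Moreover,*
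$$\mathcal E(h)+\alpha\|h-1_C\|^2=\alpha\sum_{v\in C}d(v)\,p_v(V\setminus C)\le B(C).$$

*Proof.* By Proposition 2, $h(x)=p_x(C)\in[0,1]$. The equation $(\alpha D+L)h=\alpha D1_C$ says that
$$\mathcal E(h,g)=\alpha\langle1_C-h,g\rangle\quad\text{for all }g .$$
This is the optimality condition for the stated convex problem. Taking $g=h-1_C$ shows that the minimum equals $\mathcal E(h,1_C)$. Taking $g=1_C$ shows that $\mathcal E(h,1_C)$ equals the middle expression. Only edges of $\partial C$ contribute to $\mathcal E(h,1_C)$, and on each of them $|h(x)-h(y)|\le H_e$. □

The second lemma is the entropy bound. Although $H_e$ involves starting vertices from the whole graph, only the volume of $C$ appears in the logarithm.

**Lemma 2.** *For every nonempty set $C$ of volume $k$,*
$$\sum_{e\in E(C)}\frac{H_e^2}{r_e}\le2\ln(4k)\,\big(\alpha k+B(C)\big).$$

*Proof.* Write $\Lambda=\ln(4k)$. For each $v\in V$ let $\tau_v=p_v(C)/k$. By Proposition 2,
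$$\sum_vd(v)\tau_v=\frac1k\sum_{x\in C}d(x)\sum_vd(v)f_v(x)=1 .$$
If $\tau_v=0$, then $f_v$ vanishes on $C$ and contributes nothing to $H_e$ for $e\in E(C)$. We omit such $v$ from the sums below.

For every other $v$, let $g_v=\ln(1+f_v/\tau_v)$ on $C$, and $g_v=0$ outside $C$. On $C$ we have $f_v\le p_v(C)=k\tau_v$, so $0\le g_v\le\Lambda$. Equation (1) gives
$$\mathcal E(f_v,g_v)\le\alpha g_v(v)\le\alpha\Lambda\,1_C(v).$$
Edges with no endpoint in $C$ contribute zero to the left side. An edge $\{x,y\}\in\partial C$ contributes at least $-\Lambda|f_v(x)-f_v(y)|/r_{xy}$. For edges inside $C$ we apply (3) to $f_v+\tau_v$. This yields
$$\sum_{\{x,y\}\in E(C)}\frac{2}{r_{xy}}\cdot\frac{(f_v(x)-f_v(y))^2}{f_v(x)+f_v(y)+2\tau_v}\le\Lambda\Big(\alpha1_C(v)+\sum_{\{x,y\}\in\partial C}\frac{|f_v(x)-f_v(y)|}{r_{xy}}\Big).$$
Multiply by $d(v)$ and sum over $v$. The right side sums to at most $\Lambda(\alpha k+B(C))$.

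On the left, we have $\sum_vd(v)(f_v(x)+f_v(y)+2\tau_v)=4$ for every edge $e=\{x,y\}\in E(C)$. Cauchy–Schwarz then gives
$$\sum_vd(v)\frac{(f_v(x)-f_v(y))^2}{f_v(x)+f_v(y)+2\tau_v}\ge\frac{H_e^2}{4},$$
and the lemma follows. □

The third lemma estimates all the numbers $H_e$ together. It combines Indyk's sketch [13] with a linear system solver, and is proved in the Appendix.

**Lemma 3.** *In expected time $\tilde O(m)$ one can compute numbers $a_e\in[\alpha,6]$ such that, with probability at least $1-\alpha^2/(100m)$, every edge satisfies $H_e\le a_e\le2\alpha+2H_e$.*

> **`Calibrate`$(G,\alpha)$:**
>
> 1. Let $\eta=\alpha/6$ and $T=\lceil(2/\eta)\ln(6/\alpha)\rceil$. Let $r^0_e=\alpha$ for every edge.
> 2. For $t=0,\dots,T-1$:
>    (a) compute the numbers $a^t_e$ of Lemma 3 for the lengths $r^t$;
>    (b) let $r^{t+1}_e=(1-\eta)r^t_e+\eta a^t_e$.
> 3. Return $r=\frac1T\sum_{t<T}r^t$.

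*Proof of Theorem 2.* All lengths stay in $[\alpha,6]$, and the running time follows from Lemma 3. Since $T\le100/\alpha^2$, every estimate is correct with probability at least $1-1/m$. Assume this is so. A superscript $t$ refers to the lengths $r^t$, and $\mathrm{avg}$ denotes the average over $0\le t<T$.

We first derive two bounds for a single edge. Let $z=\eta a_e^t/r_e^t$, which lies in $[0,1]$. Then
$$r_e^{t+1}/r_e^t=1-\eta+z\ge(1-\eta)(1+z)\ge e^{-2\eta+z/2}.$$
The product of these ratios over all rounds is at most $6/\alpha$. Taking logarithms,
$$\mathrm{avg}\,\frac{H_e^t}{r_e^t}\le\mathrm{avg}\,\frac{a_e^t}{r_e^t}\le4+\frac{2\ln(6/\alpha)}{\eta T}\le5. \tag{5}$$
Next, $\eta\sum_t(a^t_e-r^t_e)=r_e^T-r_e^0\ge0$. Using also $2H\le r/2+2H^2/r$, we get
$$r_e\le\mathrm{avg}\,a_e^t\le2\alpha+\frac{r_e}2+2\,\mathrm{avg}\,\frac{(H_e^t)^2}{r_e^t},$$
and so
$$r_e\le4\alpha+4\,\mathrm{avg}\,\frac{(H_e^t)^2}{r_e^t}. \tag{6}$$

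Now let $C$ be any nonempty set, with volume $k$. By (5), $\mathrm{avg}\,B^t(C)\le5|\partial C|$.

For retention, let $h^t$ be the function of Lemma 1 in round $t$, and let $g=\mathrm{avg}\,h^t$. By Cauchy–Schwarz, every edge satisfies
$$\frac{(g(x)-g(y))^2}{r_{xy}}\le\mathrm{avg}\,\frac{(h^t(x)-h^t(y))^2}{r^t_{xy}} .$$
The squared norm is convex, so Lemma 1 gives $\mathcal E(g)+\alpha\|g-1_C\|^2\le\mathrm{avg}\,B^t(C)\le5|\partial C|$.

For shortness, sum (6) over the at most $k/2$ edges of $E(C)$ and apply Lemma 2 in every round. Each boundary edge has length at most $6$, so
$$r(C)\le2\alpha k+8\ln(4k)\big(\alpha k+5|\partial C|\big)+6|\partial C|\le50\ln(4k)\big(\alpha k+|\partial C|\big).\qquad\square$$

## 5 A mixing result for calibrated lengths

Shortness alone gives a counterpart of the mixing theorem of [2] that is linear in $\alpha$.

**Theorem 3.** *Suppose the lengths are calibrated. Let $p$ be an $\epsilon$-approximate PageRank vector for $\mathrm{pr}_\alpha(\chi_v)$, and suppose $p(S)\ge\delta>0$ for some set $S$ of volume $k$. Then a sweep set of the density of $p$ has volume at most $4k/\delta$ and conductance at most $400\,\alpha\ln^2(16k/\delta)/\delta$.*

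We first show that PageRank provides functions of small energy, and then that small energy provides a cut.

**Lemma 4.** *Let $f$ be the density of an exact or approximate PageRank vector for $\mathrm{pr}_\alpha(\chi_v)$. Then $\mathcal E(f,g)\le\alpha g(v)$ for every $g\ge0$. For $\tau\in(0,1]$, the function $u=(\sqrt f-\sqrt\tau)_+$ satisfies*
$$\mathcal E(u)\le\frac\alpha4\ln\frac1\tau,\qquad \frac f2-\tau\le u^2\le f .$$

*Proof.* The first claim follows from (1) with $s=\chi_v-q$, because $f$ and $q$ are nonnegative. For the second, let $F=\max(f,\tau)$. On each edge, the difference of $F$ has the same sign as that of $f$, or is zero, and is no larger in size. By (3) and the first claim,
$$4\mathcal E(u)\le\mathcal E\big(F,\ln(F/\tau)\big)\le\mathcal E\big(f,\ln(F/\tau)\big)\le\alpha\ln(1/\tau).$$
The lower bound on $u^2$ follows by squaring $\sqrt f\le u+\sqrt\tau$. □

**Lemma 5.** *Suppose the lengths are calibrated. Let $u\ge0$ be nonzero, with support of volume at most $K$, and let $\rho=\mathcal E(u)/\|u\|^2$. Then a sweep set of $u$ has conductance at most $\max(\alpha,\,400\rho\ln(4K))$.*

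*Proof.* By Cauchy–Schwarz, shortness and (2),
$$\begin{aligned}\mathrm{TV}(u^2)^2&\le4\mathcal E(u)\sum_{\{x,y\}\in E}r_{xy}\max\big(u(x)^2,u(y)^2\big)\\&=4\mathcal E(u)\int_0^\infty r(\{u^2>t\})\,dt\\&\le200\ln(4K)\,\mathcal E(u)\big(\alpha\|u\|^2+\mathrm{TV}(u^2)\big).\end{aligned}$$
So $\phi=\mathrm{TV}(u^2)/\|u\|^2$ satisfies $\phi^2\le200\rho\ln(4K)(\alpha+\phi)$. If $\phi\ge\alpha$, this gives $\phi\le400\rho\ln(4K)$. □

*Proof of Theorem 3.* Take $u$ from Lemma 4 with $\tau=\delta/(4k)$. Its support has volume at most $1/\tau$, and summing over $S$ gives $\|u\|^2\ge\delta/2-\tau k=\delta/4$. Thus $\rho\le\alpha\ln(1/\tau)/\delta$, and Lemma 5 applies. □

## 6 Cuts from PageRank vectors

We now show that many starting vertices in a set of small conductance are good. From a good vertex, PageRank stays in the set and puts little weight near its long edges or its boundary. For $x\in C$, let $b(x)$ be the number of edges of $\partial C$ at $x$.

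**Theorem 4.** *Suppose the lengths are calibrated, $\Phi(C)\le\alpha/120$ and $\mathrm{vol}(C)\le k$. There is a subset $C_\alpha\subseteq C$ with at least half the volume of $C$ such that every $v\in C_\alpha$ satisfies*
$$p_v(C)\ge\frac34,\qquad\sum_{x\in C}R(x)f_v(x)\le1200\,\alpha\ln(4k),\qquad\sum_{x\in C}b(x)f_v(x)\le\frac\alpha{20}.$$

*Proof.* Choose $v\in C$ with probability $d(v)/\mathrm{vol}(C)$. By Lemma 1 and retention, the expectation of $p_v(V\setminus C)$ is at most $5\Phi(C)/\alpha\le1/24$.

By Proposition 2, the expectation of $f_v(x)$ is at most $1/\mathrm{vol}(C)$ for each $x$. Since $\Phi(C)\le\alpha$, shortness gives
$$\sum_{x\in C}R(x)\le2r(C)\le200\,\alpha\ln(4k)\,\mathrm{vol}(C). \tag{7}$$
So the two sums in the theorem have expectations at most $200\alpha\ln(4k)$ and $\alpha/120$. By Markov's inequality, each of the three conditions fails with probability at most $1/6$. □

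Theorems 3 and 4 already show that a sweep finds a set with conductance $O(\alpha\log^2k)$. We can save a logarithm by discarding the probability that has leaked out of $C$. The algorithm does not know $C$, but a flow computation can search all subsets of the explored region at once. This is the method of Lang and Rao [15], stopped early as in [17]. The proof is in the Appendix.

**Lemma 6.** *For a nonempty set $U$ and $\phi>0$, there is a deterministic procedure* `Trim`$(U,\phi)$ *with the following property. If $U$ has a nonempty subset with conductance at most $\phi$, it returns a nonempty subset with conductance at most $12\phi$. If $\phi>1/12$ it returns $U$ at once. Otherwise it takes time $O(\mathrm{vol}(U)\log(2\,\mathrm{vol}(U))/\phi)$.*

> **`PageRank-Trim`$(v,\lambda,\tau,\phi)$:**
>
> 1. Compute a $(\tau/2)$-approximate PageRank vector for $\mathrm{pr}_\lambda(\chi_v)$, with density $\tilde f$.
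> 2. Let $U=\{x:\tilde f(x)\ge\tau/2\}$. If $U$ is empty, return nothing.
> 3. Return `Trim`$(U,\phi)$.

The set $U$ has volume at most $2/\tau$. By (4), it contains every vertex whose exact density is at least $\tau$.

**Theorem 5.** *Suppose the lengths are calibrated, and let $C$ satisfy $\Phi(C)\le\alpha/120$ and $\mathrm{vol}(C)\le k$. For every $v\in C_\alpha$, the algorithm* `PageRank-Trim` *with*
$$\lambda=\alpha,\qquad\tau=\frac1{8k},\qquad\phi=100\,\alpha\ln(8k)$$
*runs in time $O(k/\alpha^2)$ and returns a set $S$ with*
$$\mathrm{vol}(S)\le16k,\qquad\Phi(S)=O(\alpha\log k).$$

**Theorem 6.** *Suppose the lengths are calibrated. Let $\gamma\in(0,1]$ and $\delta=\gamma/10^4$, and let $C$ satisfy $\Phi(C)\le\delta\alpha$ and $\mathrm{vol}(C)\le k$. For starting vertices making up at least half the volume of $C$, the algorithm* `PageRank-Trim` *with*
$$\lambda=\delta\alpha,\qquad\tau=\frac{\delta}{200\,k^{1+\gamma}},\qquad\phi=40\,\alpha\sqrt{\ln(4k)/\delta}$$
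*runs in time $O(k^{1+\gamma}/(\gamma\alpha)^2)$ and returns a set $S$ with*
$$\mathrm{vol}(S)=O(k^{1+\gamma}/\gamma),\qquad\Phi(S)=O\big(\alpha\sqrt{\log k/\gamma}\big).$$

With $\alpha=120\Phi$ and $\alpha=\Phi/\delta$ respectively, these bounds are $O(\Phi\log k)$ and $O(\gamma^{-3/2}\Phi\sqrt{\log k})$.

Both proofs restrict a function $u\ge0$ to $C$. Separating the edges of $\partial C$ from those of $E(C)$, and applying Cauchy–Schwarz to the latter, gives
$$\mathrm{TV}(u^21_C)\le\sum_{x\in C}b(x)u(x)^2+\Big(2\,\mathcal E(u)\sum_{x\in C}R(x)u(x)^2\Big)^{1/2}. \tag{8}$$

*Proof of Theorem 5.* Let $u=(\sqrt{f_v}-\sqrt\tau)_+$. By Lemma 4 and Theorem 4,
$$\|u1_C\|^2\ge p_v(C)/2-\tau k\ge1/4 .$$
The same two results and (8) give
$$\mathrm{TV}(u^21_C)\le\frac\alpha{20}+\Big(\frac\alpha2\ln(8k)\cdot1200\,\alpha\ln(4k)\Big)^{1/2}\le25\,\alpha\ln(8k).$$
By (2), a sweep set of $u1_C$ has conductance at most $\phi$. On this set $f_v>\tau$, so it lies in $U$, and Lemma 6 applies. Computing the PageRank vector takes time $O(k/\alpha^2)$, and trimming takes time $O(k/\alpha)$. □

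For Theorem 6 we run the walk for longer, and accept that as little as a $k^{-O(\gamma)}$ fraction of it may remain in $C$. We follow the decay of a Euclidean norm, as Arora, Barak and Steurer [4] do. In the analysis, the walk is also absorbed near long edges and outside $C$.

*Proof of Theorem 6.* Let $\Lambda=\ln(4k)$ and $\mu=\delta/\Lambda$. Define a diagonal matrix $Z$ and a quadratic form $Q$ by
$$Z(x)=\begin{cases}\mu R(x)+b(x)&\text{if }x\in C,\\16\,\alpha\,d(x)&\text{otherwise,}\end{cases}\qquad Q(u)=\mathcal E(u)+\sum_xZ(x)u(x)^2 .$$
Then $Q(u)=\langle u,Au\rangle$, where $A=D^{-1}(L+Z)$ is self-adjoint and positive semidefinite for our inner product. Let $\Pi$ be the orthogonal projection onto the eigenspaces of $A$ with eigenvalue at most $3000\,\delta\alpha$.

*Good starting vertices.* Let $g$ be the function given by retention. Using $0\le g\le1$ and (7),
$$Q(g)\le16\cdot5|\partial C|+|\partial C|+200\,\delta\alpha\,\mathrm{vol}(C)\le281\,\delta\alpha\,\mathrm{vol}(C).$$
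Hence $\|g-\Pi g\|^2\le\frac{281}{3000}\mathrm{vol}(C)$. Also $\|1_C-g\|^2\le5\delta\,\mathrm{vol}(C)$. Therefore
$$\|1_C-\Pi1_C\|\le\|1_C-\Pi g\|\le\Big(\sqrt{5\delta}+\sqrt{281/3000}\Big)\sqrt{\mathrm{vol}(C)}\le\tfrac13\sqrt{\mathrm{vol}(C)} .$$
It follows that the vertices $v\in C$ with $(\Pi1_C)(v)<1/2$ have volume at most $\frac49\mathrm{vol}(C)$. Fix any other $v\in C$, and let $u_0=\chi_v/d(v)$. Then
$$1/2\le\langle u_0,\Pi1_C\rangle\le\|\Pi u_0\|\sqrt k .$$

*A function of small energy.* Let $M=\alpha(\alpha I+A)^{-1}$, $u_j=M^ju_0$ and $J=\lceil\Lambda\rceil$. On the range of $\Pi$, the eigenvalues of $M$ are at least $e^{-3000\delta}$. So for all $j\le J$,
$$\|u_j\|^2\ge\theta,\qquad\text{where }\theta=\frac{e^{-6000\delta J}}{4k}.$$
Since $\|u_0\|^2\le1$, some $j\in[1,J]$ has $\|u_{j-1}\|^2/\|u_j\|^2\le\theta^{-1/J}\le e^{1.6}$. Put $u=u_j$. From $Au=\alpha(u_{j-1}-u)$ we obtain
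$$Q(u)\le\alpha\|u_{j-1}\|\,\|u\|\le4\alpha\|u\|^2. \tag{9}$$
By Proposition 2, $0\le u\le P_\alpha^ju_0$, and so $\langle u,1\rangle\le1$.

*A cut.* By (9) and the definition of $Z$, at most a quarter of $\|u\|^2$ comes from outside $C$. Let $w=(u-\theta/4)_+$. Since $w^2\ge u^2-\theta u/2$,
$$\|w1_C\|^2\ge\tfrac34\|u\|^2-\theta/2\ge\tfrac14\|u\|^2 .$$
Each of $\mathcal E(w)$, $\sum_Cbw^2$ and $\mu\sum_CRw^2$ is at most $Q(u)$. By (8) and (9),
$$\mathrm{TV}(w^21_C)\le\big(4+\sqrt{32/\mu}\big)\,\alpha\|u\|^2\le\frac{10\,\alpha}{\sqrt\mu}\|u\|^2 .$$
So a sweep set of $w1_C$ has conductance at most $40\alpha/\sqrt\mu=\phi$.

It remains to check that this set lies in $U$. The density of $\mathrm{pr}_{\delta\alpha}(\chi_v)$ is $P_{\delta\alpha}u_0$, which by Proposition 2 is at least $\delta(1-\delta)^Ju$. Wherever $u>\theta/4$, the density is therefore at least
$$\frac{\delta\,e^{-6002\delta J}}{16k}\ge\frac{\delta\,(4ek)^{-\gamma}}{16k}\ge\tau .$$
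Lemma 6 now gives the conductance bound.

The PageRank computation takes time $O(1/(\tau\gamma\alpha^2))$. Trimming is needed only when $\phi\le1/12$, and then $\alpha\sqrt\Lambda\le\phi\le1$. Its cost is $O((\Lambda+1/\gamma)/(\tau\alpha\sqrt\Lambda))$, which is within the same bound. □

## 7 Finding small cuts in nearly linear time

The set returned in Theorem 5 may be far smaller than $k$. As with `PageRank-Nibble` in [2], guessing a scale lets us charge the running time to the output. Only a sweep is needed, and the output overlaps the target.

> **`Calibrated-Nibble`$(v,i)$:**
>
> 1. Let $\tau=2^{-i}$. Compute a $(\tau/2)$-approximate PageRank vector for $\mathrm{pr}_\alpha(\chi_v)$, with density $\tilde f$.
> 2. Among the nonempty sets $\{\tilde f>s\}$ with $\tau\le s<3\tau/2$, return one with the least conductance. If there is none, return nothing.

The running time is $O(2^i(\alpha^{-2}+i))$, since the vertices to be sorted have total volume at most $2^i$.

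**Theorem 7.** *Suppose the lengths are calibrated. Let $C$ have volume $k$ and $\Phi(C)\le\alpha/120$, and let $v\in C_\alpha$. For some integer $i\in[1,\log_2(16k)]$,* `Calibrated-Nibble`$(v,i)$ *returns a set $S$ with the following properties.*

- **conductance:** $\Phi(S)=O(\alpha\log^2k)$.
- **volume:** $2^i/(16\ln(16k))\le\mathrm{vol}(S)\le2^i$.
- **intersection:** $\mathrm{vol}(S\cap C)\ge\mathrm{vol}(S)/16$.

*Proof.* Let $N(t)=\mathrm{vol}\{f_v>t\}$ and $I(t)=\mathrm{vol}(C\cap\{f_v>t\})$. Put $t_0=1/(16k)$ and $\ell=\ln(16k)$. Then
$$\int_{t_0}^1I(4t)\,dt\ge\frac{p_v(C)-4t_0k}4\ge\frac18,\qquad\int_{t_0}^1N(t)\,dt\le1,\qquad\int_{t_0}^1\frac{dt}{t\ell}=1 .$$
So some $t\in[t_0,1]$ satisfies
$$16\,I(4t)\ge N(t)+\frac1{t\ell}. \tag{10}$$
Necessarily $t<1/4$. Choose $i$ with $\tau=2^{-i}\in[t,2t)$. By (4), each set $\{\tilde f>s\}$ with $\tau\le s<3\tau/2$ contains $\{f_v>4t\}$ and is contained in $\{f_v>t\}$. The volume and intersection bounds follow from (10).

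These sets are the sweep sets of $u=\min(1,\,2(\tilde f-\tau)_+/\tau)$. This is a nondecreasing function of $\tilde f$ with slope at most $2/\tau$, so Lemma 4 gives
$$\mathcal E(u)\le(2/\tau)\,\mathcal E(\tilde f,u)\le2\alpha/\tau .$$
Also $\|u\|^2\ge I(4t)\ge1/(16\tau\ell)$. Lemma 5, with $\rho\le32\alpha\ell$ and $K=16k$, gives the conductance bound. □

## 8 Local graph partitioning

Running the query from random starting vertices gives an algorithm whose time bound includes the preprocessing.

**Corollary 1.** *Given $G$ and $\alpha\in(0,1]$, one can compute a list of $O(\log m)$ sets in expected time $\tilde O(m/\alpha^2)$ such that the following holds with probability at least $1-2/m$. For every set $C$ with $\Phi(C)\le\alpha/120$, some set in the list has volume at most $32\,\mathrm{vol}(C)$ and conductance $O(\alpha\log\mathrm{vol}(C))$.*

*Proof.* Run `Calibrate`. For each power of two $k\le4m$, draw $\lceil(24m/k)\ln(2m)\rceil$ vertices with probability proportional to degree. Apply Theorem 5 from each, and keep the output with the least conductance. This takes time $O(m\log m/\alpha^2)$ for each $k$.

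If some set with conductance at most $\alpha/120$ has volume in $(k/2,k]$, fix one such set $C$. Each draw lands in $C_\alpha$ with probability at least $k/(8m)$, so all draws miss with probability at most $(2m)^{-3}$. A hit gives an output that serves every set in this range of volumes. A union bound over $k$ completes the proof. □

The table compares the guarantees for a target with conductance $\Phi$ and volume $k$, with $\gamma$ fixed.

| | Preprocessing | Query time | Volume | Conductance |
|---|---|---|---|---|
| PageRank [2] | none | $O(k/\Phi+k\log k)$ | $O(k)$ | $O(\sqrt{\Phi\log k})$ |
| PageRank [16] | none | $k^{1+o(1)}$ | $O(k)$ | $O(\sqrt{\Phi\log k})$ |
| Evolving sets [3] | none | $\tilde O(k^{1+\gamma}/\sqrt\Phi)$ | $O(k^{1+\gamma})$ | $O(\sqrt\Phi)$ |
| Theorem 5 | $\tilde O(m/\Phi)$ | $O(k/\Phi^2)$ | $O(k)$ | $O(\Phi\log k)$ |
| Theorem 6 | $\tilde O(m/\Phi)$ | $O(k^{1+\gamma}/\Phi^2)$ | $O(k^{1+\gamma})$ | $O(\Phi\sqrt{\log k})$ |

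Our query times depend more heavily on $1/\Phi$. Measured by the conductance $\phi$ of the output, Theorem 5 is close to [2]. It takes time $O(k\log^2k/\phi^2)$ and needs $\Phi=O(\phi/\log k)$, while [2] takes time $O(k\log k/\phi^2)$ and needs $\Phi=O(\phi^2/\log k)$.

Since we read the whole graph once, global algorithms are also a fair comparison. For an $n$-vertex graph, Bansal et al. [5] obtain the ratio $O(\sqrt{\log n\log(n/k)})$ for sets of $k$ vertices by semidefinite programming, with output size close to $k$. Anand, Lee, Li and Saranurak [1] obtain, in polynomial time, ratios polylogarithmic in the number of cut edges. The tree of Räcke, Shah and Täubig [18] is built in almost linear time and approximates all cuts within $O(\log^4n)$. For cuts with no bound on volume, Arora, Rao and Vazirani [6] obtain $O(\sqrt{\log n})$. Corollary 1 combines a ratio of $O(\log k)$, independent of $n$, with a running time nearly linear in $m$ for fixed $\Phi$.

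We leave open whether the guarantee of Theorem 5 can be achieved with no preprocessing, in time $k\cdot\mathrm{poly}(\log k/\Phi)$.

## 9 Appendix

*Proof of Proposition 1.* We have $W=I-\frac\alpha2D^{-1}L$. This is a lazy stochastic matrix because every length is at least $\alpha$. The stated series is the unique solution of $p=\beta s+(1-\beta)pW$. In terms of the density $f$ of $p$, this equation reads
$$\beta Df+(1-\beta)\tfrac\alpha2Lf=\beta s .$$
Dividing by $(1-\beta)\alpha/2=\beta/\lambda$ gives $(\lambda D+L)f=\lambda s$. □

*Proof of Proposition 2.* Write $\lambda D+L+Z=\Delta-N$, where $\Delta$ is its diagonal and $N\ge0$. The rows of $\Delta^{-1}N$ sum to less than $1$, so the inverse is $\sum_{t\ge0}(\Delta^{-1}N)^t\Delta^{-1}$. Each term is nonnegative, and can only decrease as $Z$ grows. This proves part 1.

Parts 2 and 3 follow from part 1, the symmetry of $\lambda D+L$, and the fact that $L$ annihilates constants. For part 4, apply both sides to an eigenvector of $D^{-1}L$ with eigenvalue $a\ge0$. Both multiply it by $\delta\alpha/(\delta\alpha+a)$. □

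*Proof of Lemma 3.* We use the following theorem of Spielman and Teng [20]. Let $X$ be a symmetric, diagonally dominant, positive definite matrix with $O(m)$ nonzero entries, and write $\|y\|_X^2=y^{\mathsf T}Xy$. Given $c$ and $\sigma\in(0,1/2]$, one can compute $y$ with
$$\|y-X^{-1}c\|_X\le\sigma\|X^{-1}c\|_X$$
in expected time $m\log^{O(1)}m\cdot\log(1/\sigma)$.

Let $\xi$ have independent standard Cauchy entries. For $e=\{x,y\}$, the difference
$$(P_\alpha\xi)(x)-(P_\alpha\xi)(y)=\sum_v\big(p_x(v)-p_y(v)\big)\xi(v)$$
is distributed as $H_e$ times a standard Cauchy variable. The absolute value of a standard Cauchy variable is below $0.8$ with probability less than $0.43$, and above $1.25$ with the same probability. Take $O(\log(m/\alpha))$ independent copies of $\xi$. By Hoeffding's inequality and a union bound, with the required probability the median absolute difference lies in $[0.8H_e,\,1.25H_e]$ for every edge.

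To compute $P_\alpha\xi$, use the solver with $X=\alpha D+L$ and $c=\alpha D\xi$. Since $X\succeq\alpha D\succeq\alpha I$, we have $\|X^{-1}c\|_X^2\le\alpha\|\xi\|^2$, and the error in each coordinate is at most $\sigma\|\xi\|$. Choose $\sigma=\alpha/(10(1+\|\xi\|))$. The expectation of $\log(1/\sigma)$ is $O(\log(m/\alpha))$, and each computed median $\nu_e\ge0$ is within $\alpha/5$ of the exact one. Then $a_e=\min(6,\ \alpha+1.25\,\nu_e)$ has the stated properties. □

*Proof of Lemma 6.* Every nonempty set has conductance at most $1$, so assume $\phi\le1/12$. Let $c=\lfloor1/(2\phi)\rfloor$, so that $c\phi<1$ and $3/c\le12\phi$. Give each $x\in U$ a supply of $d(x)$. Give each edge touching $U$ capacity $c$ in both directions, and merge $V\setminus U$ into a sink.

Let $\ell=\lceil2c\ln\mathrm{vol}(U)\rceil+1$. Run Dinic's blocking flow algorithm until no residual path of length at most $\ell$ leads from a vertex with unused supply to the sink. There are at most $\ell$ phases. Each costs $O(\mathrm{vol}(U))$, plus $O(\ell)$ per augmenting path. The flow is integral, so there are at most $\mathrm{vol}(U)$ augmenting paths in all. The total time is $O(\ell\,\mathrm{vol}(U))$.

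If all the supply is routed, return nothing. This cannot happen when a nonempty $S\subseteq U$ has $\Phi(S)\le\phi$, because then $c|\partial S|<\mathrm{vol}(S)$.

Otherwise, let $U_j$ be the set of vertices within residual distance $j$ of the unused supply. Then $\emptyset\ne U_0\subseteq\dots\subseteq U_\ell\subseteq U$. Since $(1+1/c)^\ell>\mathrm{vol}(U)$, some $j<\ell$ has $\mathrm{vol}(U_{j+1})\le(1+1/c)\mathrm{vol}(U_j)$. We return this $U_j$.

At most $\mathrm{vol}(U_j)/c$ edges of $\partial U_j$ lead to $U_{j+1}$, and together they carry at most $\mathrm{vol}(U_j)$ units of flow inward. Every other edge of $\partial U_j$ carries $c$ units outward. The net outflow is at most the supply $\mathrm{vol}(U_j)$, so there are at most $2\,\mathrm{vol}(U_j)/c$ such edges. Hence $\Phi(U_j)\le3/c\le12\phi$. □
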